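# A Short Proof of Ergodicity for Sample Adaptive MCMC

Claude

*Autonomous unpublished manuscript*

## Abstract

For MCMC methods on continuous spaces, convergence is usually deduced from a general theorem on Markov chains, and most of the work lies inside that theorem. In this paper, we give a direct proof of the main theorem of Zhu (2019) on Sample Adaptive MCMC (SA-MCMC): the chain is ergodic, converges in total variation to $\pi^{\otimes N}$, and obeys the strong law of large numbers. The central step is one application of the triangle inequality. It shows that the limiting distance to stationarity either vanishes almost everywhere or has a strictly larger average after $N$ iterations, and stationarity excludes the second case. The proof uses only the Markov property and basic measure theory, with no small sets, couplings, recurrence arguments, or quoted ergodic theorems. It needs weaker assumptions than the original and also applies to full covariance matrices.

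## 1 Introduction

A Markov Chain Monte Carlo (MCMC) method estimates integrals against a target distribution $\pi$ by averaging along a simulated trajectory. Two guarantees justify this practice. The law of the chain should approach its stationary distribution, and the averages should approach the integrals.

SA-MCMC, introduced by Zhu [1], stores $N$ points, draws a new point from a proposal fitted to them, and discards one of the resulting $N+1$ points. Theorem 1 of [1] gives both guarantees when the proposal uses a diagonal covariance matrix. Its proof verifies the hypotheses of the general convergence theorem of Athreya et al. [2]. This involves constructing a set on which transition densities are bounded below, with separate estimates of sample means and variances for even $N$, for odd $N\ge5$, and for $N=3$.

In this paper, we remove both the estimates and the general theorem. We use two facts about the sampler: $\pi^{\otimes N}$ is stationary, and replacing the $N$ points one after another contributes a positive density to the $N$-step kernel. No uniform lower bound on that density is needed. Appendices 1 and 2 contain the whole proof.

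## 2 Related work

Zhu [1] relates the substitution rule to Sample Metropolis-Hastings [3, ch. 5], and its detailed balance proof to work of Lewandowski and of Martino et al. Our proof of detailed balance expresses the same calculation as a symmetry. The idea of replacing the points in turn is also taken from [1].

Once the two facts above are known, total variation convergence can be quoted from Tierney [4] or from Kulik and Scheutzow [5, Theorem 2]. This moves the difficulty into the citation, so the relevant comparison is with the short proofs of such results. Kulik and Scheutzow construct a measurable maximal coupling kernel, prove a recurrence lemma using martingale convergence and Birkhoff's theorem, and repeat coupling attempts at stopping times. Scheutzow and Schindler [6] extend this approach to necessary and sufficient conditions. Asmussen and Glynn [7] use the ergodic theorem to prove Harris recurrence for chains with a transition density.

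The closest work is that of Forré [8], who also avoids small sets, couplings, and recurrence, and who also argues by contradiction about the limit of a decreasing distance. That proof establishes a uniform overlap bound for initial laws dominated by a multiple of the target. It turns this bound into a contraction by renormalizing positive and negative parts, and it reaches other initial laws by truncation. The last step requires the singular part of the law to vanish asymptotically, which must be checked for each sampler. Our argument works directly from a starting point and has none of these stages.

Several of our ingredients are classical. Subtracting a multiple of the stationary law from the kernel is Doeblin's argument (see [8, Section 1.3]). Treating a limiting total variation distance as a function of the starting point is familiar from the zero-two laws of Ornstein and Sucheston [9] and Derriennic [10]. Our contribution is to let Doeblin's remainder be a signed measure and send the multiple to zero, a step we have not found in earlier proofs. For the law of large numbers we reproduce the maximal argument of Garsia [11], in essentially the form used by Katok and Hasselblatt [12, Section 4.1]. Our extension to every initial state fixes subsets of the coordinates, as Roberts and Rosenthal [13] do for Metropolis-within-Gibbs.

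## 3 Sample Adaptive MCMC

Let $\pi$ be a probability density on $\mathbb R^d$, and write $\pi$ also for the corresponding measure. Set $\mathcal E=\{0<\pi<\infty\}$, $\mathcal X=\mathcal E^N$, and $\Pi=\pi^{\otimes N}$. For a state $s=(\theta_1,\dots,\theta_N)$, let $s^{n,y}$ denote $s$ with its $n$th point replaced by $y$. The proposal $q(\cdot\mid s)$ is a probability density, jointly measurable in its two arguments. In [1] it has the form $q(\cdot\mid\mu(s),\Sigma(s))$, where $\mu(s)$ and $\Sigma(s)$ are the sample mean and covariance.

---

**Algorithm 1** One iteration of SA-MCMC [1]

**Require:** current state $s=(\theta_1,\dots,\theta_N)\in\mathcal X$

1. Draw $y\sim q(\cdot\mid s)$. If $y\notin\mathcal E$, return $s$.
2. Set $\lambda_n=q(\theta_n\mid s^{n,y})/\pi(\theta_n)$ for $n\le N$, and $\lambda_{N+1}=q(y\mid s)/\pi(y)$.
3. Set $\Lambda=\lambda_1+\dots+\lambda_{N+1}$.
4. Return $s^{n,y}$ with probability $\lambda_n/\Lambda$ for $n\le N$, and $s$ with probability $\lambda_{N+1}/\Lambda$.

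---

The normalizing constant of $\pi$ cancels in line 4. The rejection in line 1 corresponds to $\lambda_{N+1}=\infty$. We write $S^{(k)}=(\theta^{(k)}_1,\dots,\theta^{(k)}_N)$ for the chain, $P$ for its kernel, and $\mathbb P_s$ for its law when $S^{(0)}=s$. We use the notation $Pu(s)=\int u(t)P(s,dt)$ and $\nu(u)=\int u\,d\nu$. The total variation norm of a signed measure is $\|m\|=|m|(\mathcal X)$.

Since $q(y\mid s)\,dy=\lambda_{N+1}\,\pi(dy)$ on $\mathcal E$, the probability of proposing a point in $dy$ and putting it in position $n$ is

$$
w_n(s,y)\,\pi(dy),\qquad\text{where}\quad w_n(s,y)=\frac{\lambda_n\lambda_{N+1}}{\Lambda}. \tag{1}
$$

The symmetry of $w_n$ will give stationarity, and its positivity will give convergence.

**Theory** We work under a single assumption.

*(A0) The density $q(\cdot\mid s)$ does not depend on the order of the points in $s$, and $0<q(y\mid s)<\infty$ for all $y\in\mathcal E$ and $s\in\mathcal X$.*

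Proposition 1 identifies the stationary distribution, and Theorem 1 gives convergence. Corollary 1 is the main theorem of [1]. These results are proved in Appendices 1 and 2.

**Proposition 1.** *Under (A0), $P$ satisfies detailed balance with respect to $\Pi$. In particular, $\Pi P=\Pi$.*

**Theorem 1.** *Assume (A0), and let $h$ be a real function with $\int|h|\,d\pi<\infty$. Then the stationary chain is ergodic, that is, its shift-invariant events have probability $0$ or $1$. Moreover, for $\Pi$-almost all $s$,*

*(i) $\displaystyle\lim_{K\to\infty}\sup_A\big|P^K(s,A)-\Pi(A)\big|=0$, and*

*(ii) $\displaystyle\mathbb P_s\Big[\lim_{K\to\infty}\frac1K\sum_{k=1}^K\frac1N\sum_{n=1}^N h(\theta_n^{(k)})=\int h\,d\pi\Big]=1$.*

**Corollary 1** (Zhu [1, Theorem 1])**.** *Let $N\ge3$ and let the proposal be $q(\cdot\mid\mu(s),\operatorname{diag}\Sigma(s))$. Suppose that*

*(A1) $\pi$ is positive and bounded on each compact subset of its support, and*

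*(A2) given $a,b,\delta>0$, there are $\epsilon_1,\epsilon_2>0$ such that $\epsilon_1<q(x\mid\mu,\operatorname{diag}(\sigma^2))<\epsilon_2$ whenever $a<\sigma_j<b$ and $|x_j-\mu_j|<\delta$ for all $j$.*

*Then all conclusions of Theorem 1 hold.*

*Remark* 1. The quantity $P^K(s,A)$ is written $\int_A f_K(t\mid s)\,dt$ in [1]. Our proof of Corollary 1 needs only $N\ge2$ and a proposal that is positive and finite whenever the variances are positive. It also covers the full covariance sampler, provided $N\ge d+1$ and the proposal is positive and finite whenever $\Sigma$ is nonsingular.

The next two results are not needed for Theorem 1. The first is the uniform bound of [1, Theorem 2], whose proof there builds on a working paper of Chan and Lai. It follows from the same inequality as Theorem 1, as we show in Appendix 3.

**Theorem 2.** *Assume (A0) and $0<a\le q(y\mid s)/\pi(y)\le b<\infty$ for all $y\in\mathcal E$ and $s\in\mathcal X$. Then every initial law $\nu$ on $\mathcal X$ satisfies*

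$$
\|\nu P^k-\Pi\|\le2(1-C)^{\lfloor k/N\rfloor},\qquad C=N!\left(\frac{a^2}{(N+1)b}\right)^N.
$$

The second removes the exceptional set of initial states. It is proved in Appendix 4.

**Theorem 3.** *Under (A0), conclusions (i) and (ii) hold for every $s\in\mathcal X$, and the chain is Harris recurrent. In the setting of Corollary 1, the same holds on the set of states in which no two points agree in any coordinate.*

## 4 Discussion

Doeblin's argument subtracts $\varepsilon\Pi$ from $P^N(s,\cdot)$ and requires a nonnegative remainder, with one $\varepsilon$ for all $s$. Without this uniform bound, the proofs discussed in Section 2 restore uniformity on a chosen set of states, pairs of states, or initial laws. They must then show that the chain reaches that set, at least approximately.

Our proof does not restore uniformity. Since $P^N(s,\cdot)$ dominates a positive density, the negative part of the remainder has mass $o(\varepsilon)$, while the gain from the subtraction is of order $\varepsilon$. This yields a strict inequality at each $s$. Its size is irrelevant, because its two sides have the same integral under $\Pi$. Like the original theorem, the argument gives no rate of convergence.

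# Supplementary Material

## Appendix 1: Proof of detailed balance

*Proof of Proposition 1.* Write $\theta_{N+1}=y$, and let $\tau_n(s,y)=(s^{n,y},\theta_n)$ be the map that exchanges $\theta_n$ and $\theta_{N+1}$. By (A0), each $\lambda_i$ is the same function of $\theta_i$ and the unordered collection of the other $N$ points. Hence $\tau_n$ exchanges $\lambda_n$ with $\lambda_{N+1}$ and fixes the other weights, so it preserves $w_n$. It also preserves $\Pi\otimes\pi$ and exchanges $s$ with $s^{n,y}$.

The image of $w_n(s,y)\,\Pi(ds)\,\pi(dy)$ under $(s,y)\mapsto(s,s^{n,y})$ is therefore a symmetric measure on $\mathcal X^2$. By (1), $\Pi(ds)P(s,dt)$ is the sum of these $N$ measures and a measure on the diagonal, so it is symmetric. Equating its two marginals gives $\Pi P=\Pi$. $\square$

## Appendix 2: Proof of ergodicity

*Proof of Theorem 1.* **Positivity.** For states $s=(\theta_1,\dots,\theta_N)$ and $t=(t_1,\dots,t_N)$, put $z_n=(t_1,\dots,t_n,\theta_{n+1},\dots,\theta_N)$, so that $z_0=s$ and $z_N=t$. Keep only the trajectories on which iteration $n$ replaces point $n$, for $n=1,\dots,N$. By (1) and (A0),

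$$
P^N(s,dt)\ge r_s(t)\,\Pi(dt),\qquad r_s(t)=\prod_{n=1}^N w_n(z_{n-1},t_n)>0. \tag{2}
$$

**Total variation.** Let $D_k(s)=\|P^k(s,\cdot)-\Pi\|=2\sup_A|P^k(s,A)-\Pi(A)|$. This function is measurable, since the supremum can be taken over a countable algebra generating the Borel sets. The kernel $P$ fixes $\Pi$ and does not increase the norm, so $D_k$ decreases to a limit $D$ with $0\le D\le2$.

Fix $s$ and $\varepsilon>0$, and consider the signed measure $m=P^N(s,\cdot)-\varepsilon\Pi$. Stationarity gives $\int(P^k(t,\cdot)-\Pi)\,\Pi(dt)=0$. Therefore

$$
P^{N+k}(s,\cdot)-\Pi=\int\big(P^k(t,\cdot)-\Pi\big)\,m(dt),\qquad\text{and so}\qquad D_{N+k}(s)\le\int D_k\,d|m|. \tag{3}
$$

Write $m=(P^N(s,\cdot)-r_s\Pi)+(r_s-\varepsilon)\Pi$. The first term is nonnegative by (2), so $|m|\le P^N(s,\cdot)+(|r_s-\varepsilon|-r_s)\Pi$. Letting $k\to\infty$ in (3) gives

$$
D(s)\le P^ND(s)+\varepsilon\int\frac{|r_s(t)-\varepsilon|-r_s(t)}{\varepsilon}\,D(t)\,\Pi(dt). \tag{4}
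$$

The fraction lies in $[-1,1]$ and equals $-1$ as soon as $\varepsilon\le r_s(t)$. By dominated convergence, the integral tends to $-\Pi(D)$ as $\varepsilon\downarrow0$.

If $\Pi(D)>0$, then for every $s$ a small enough $\varepsilon$ in (4) gives $D(s)<P^ND(s)$. This is impossible, because $\Pi(D)=\Pi(P^ND)$. Hence $D=0$ almost everywhere, which is (i).

**Ergodicity.** Let $\mathbb P=\int\mathbb P_s\,\Pi(ds)$ be the law of the stationary chain. Let $B$ be a shift-invariant event, and put $u(s)=\mathbb P_s(B)$. The Markov property gives $u=P^ku$ for every $k$, and $\Pi(u)=\mathbb P(B)$. Hence

$$
|\mathbb P_s(B)-\mathbb P(B)|=\lim_{k\to\infty}|P^ku(s)-\Pi(u)|\le D(s). \tag{5}
$$

Since $D(S^{(k)})=0$ almost surely, $\mathbb P(B\mid S^{(0)},\dots,S^{(k)})=u(S^{(k)})=\mathbb P(B)$ almost surely. Thus $B$ is independent of every initial segment of the trajectory, hence of the whole trajectory, hence of itself. So $\mathbb P(B)\in\{0,1\}$.

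**Averages.** Conclusion (ii) now follows from Birkhoff's theorem. We include the standard argument [11, 12] so that nothing is quoted.

Let $g$ be a real $\Pi$-integrable function, and fix $c>\Pi(g)$. Put

$$
Y_k=g(S^{(k)})-c,\qquad M_K=\max_{1\le j\le K}(Y_1+\dots+Y_j).
$$

Then $M_{K+1}=Y_1+(M_K')^+$, where $M'_K$ is $M_K$ evaluated on the shifted trajectory. Taking expectations under the stationary law $\mathbb P$,

$$
0\le\mathbb E[M_{K+1}]-\mathbb E[M_K]=\mathbb E[Y_1]+\mathbb E[M_K^-].
$$

If $M_K\to\infty$ almost surely, then $\mathbb E[M_K^-]\to0$, because $M_K^-\le|Y_1|$. This contradicts $\mathbb E[Y_1]<0$. The event $\{M_K\to\infty\}$ is shift-invariant, so it has probability $0$.

The partial sums of the $Y_k$ are thus almost surely bounded above, and $\limsup_K K^{-1}\sum_{k=1}^K g(S^{(k)})\le c$. Let $c\downarrow\Pi(g)$ along a sequence, and repeat the argument for $-g$. The averages then converge to $\Pi(g)$ with $\mathbb P$-probability $1$, and so with $\mathbb P_s$-probability $1$ for $\Pi$-almost all $s$. Taking $g(s)=N^{-1}\sum_n h(\theta_n)$ gives (ii). $\square$

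*Proof of Corollary 1 and Remark 1.* Assumption (A1), applied to singletons, serves only to identify the support with $\mathcal E$. Call a tuple of points *generic* if no two of its points agree in any coordinate. Generic states have full $\Pi$-measure, and for $N\ge2$ all their sample variances are positive. By (A2), the proposal at such a state is everywhere positive and finite. Redefine the proposal at all other states to be the standard normal density. Then (A0) holds, and Theorem 1 applies to the modified chain.

Because the proposal has a Lebesgue density, a generic state together with its proposed point is almost surely generic, and then so is every candidate $s^{n,y}$. A chain started at a generic state therefore almost surely never uses a redefined value. The original and modified chains have the same law from every such state, which proves the corollary.

For the full covariance sampler with $N\ge d+1$, call a tuple generic if every $d+1$ of its points are affinely independent. Its sample covariance is then nonsingular, and a proposed point almost surely avoids the finitely many hyperplanes spanned by $d$ of its points. The same argument applies. $\square$

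## Appendix 3: Proof of uniform ergodicity

*Proof of Theorem 2.* The hypothesis gives $w_n\ge a^2/((N+1)b)$. The $N!$ orders in which the points can be replaced are disjoint events, and each contributes a term like (2). Hence $P^N(s,\cdot)\ge C\Pi$, as in [1].

With $\varepsilon=C$, the measure $m$ in (3) is nonnegative and has mass $1-C$. Thus $\sup D_{N+k}\le(1-C)\sup D_k$. Iterate from the bound $D_k\le2$, and use $\|\nu P^k-\Pi\|\le\sup D_k$. $\square$

## Appendix 4: Proof of convergence from every initial state

*Proof of Theorem 3.* The triangle inequality gives $D_{k+1}\le PD_k$, so $D\le PD$. For $x\in\mathcal X$ and $F\subseteq\{1,\dots,N\}$, let $\nu_F$ be the product measure whose $n$th factor is $\delta_{x_n}$ if $n\in F$ and $\pi$ otherwise. We show that $\nu_F(D)=0$ by induction on $|F|$.

The case $F=\varnothing$ is Theorem 1. For nonempty $F$, (1) gives

$$
0\le\nu_F(PD-D)=\sum_{n=1}^N\iint w_n(s,y)\big[D(s^{n,y})-D(s)\big]\,\pi(dy)\,\nu_F(ds).
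$$

Each integral converges absolutely, since $\int w_n(s,y)\,\pi(dy)\le1$.

If $n\notin F$, the exchange $\tau_n$ preserves $\nu_F\otimes\pi$ and $w_n$ and changes the sign of the bracket, so the $n$th term is zero. If $n\in F$, then $s^{n,y}$ has law $\nu_{F\setminus\{n\}}$ under $\nu_F\otimes\pi$, so $D(s^{n,y})=0$ almost everywhere by induction. What remains is

$$
\sum_{n\in F}\iint w_n(s,y)\,D(s)\,\pi(dy)\,\nu_F(ds)\le0.
$$

Since $w_n>0$, this forces $\nu_F(D)=0$. Taking $F=\{1,\dots,N\}$ gives $D(x)=0$, which is (i) at the arbitrary state $x$.

By (5), each shift-invariant event now has the same probability under every $\mathbb P_s$ as under $\mathbb P$. Apply this to the event that the averages of $g$ converge to $\Pi(g)$. The choice $g(s)=N^{-1}\sum_nh(\theta_n)$ gives (ii) for every $s$. The choice $g=\mathbf 1_A$ shows that each set with $\Pi(A)>0$ is almost surely visited infinitely often from every state, which is Harris recurrence. Finally, in the setting of Corollary 1, the original and modified chains agree from every generic state. $\square$
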